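\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

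\title{\LARGE\bf The value of information in multidimensional\\ Simple Clock Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Simple Clock Auction (SCA) sells several categories of items at ascending prices. Zeroual, Akian, Bechler, Chardy and Gaubert determined how to bid against straightforward opponents with known substitutes valuations, and left the case of imperfect information open. We determine the worst-case cost of this missing information, in the limit of small price increments, when all valuations are strong substitutes and the aggregate valuation of the opponents is strictly concave. Up to an arbitrarily small loss, a player eligible for $K$ items can secure in expectation the perfect-information value divided by $H_K=1+\dots+1/K$, whatever the number of categories. It suffices to keep the \emph{size} of the bid constant, at a random level. A second strategy has regret at most $1/\ee$ times the largest value of a bundle. Both strategies read only the current price. We prove matching worst-case lower bounds, $(1-o(1))\ln K$ and $1/\ee$, for all adaptive strategies, even those which know the prior and observe the demand at every round. Finally, if the valuation of the player is arbitrary, the optimal ratio for $M$ distinct items is $2^M$ up to a polynomial factor.
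\end{abstract}

\section{Introduction}

\subsection{Context}
A bidder in a clock auction pays the final price on every item won. Asking for fewer items can stop the clocks earlier, so the best bid depends on the valuations of the competitors. Zeroual et al.~\cite{source} studied this problem for the multidimensional Simple Clock Auction (SCA), a format used to sell spectrum. They showed that, against straightforward bidders with ordinary substitutes valuations, a perfectly informed player should ask for the same bundle at every round.

Choosing that bundle requires information that operators keep secret. The same authors treated imperfect information for one category of items~\cite{pomdp}, and proposed the multidimensional case as future work~\cite[\S VI]{source}. Clock auctions are valued for price discovery~\cite{milgrom}, so one may hope to learn the right bundle while bidding. However, prices never decrease, exploring one category pushes competitors towards the others, and the eligibility rule forbids increasing the size of a bid. We ask how much of the perfect-information value survives these constraints.

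\subsection{Contributions}
We let price increments tend to zero. The opponents bid straightforwardly, and their aggregate valuation is strictly concave and strong substitutes. The player may bid on at most $K$ items.

Suppose first that the valuation $w$ of the player is also strong substitutes. Consider the following strategy: draw $r\in\{1,\dots,K\}$ with probability proportional to $1/r$, then ask for the best bundle of exactly $r$ items as long as it is profitable. We show in Theorem~\ref{th-upper} that, after a small random perturbation of $w$, it earns a fraction $1/H_K$ of the perfect-information value. We also show that, for $0<\mu<1$, randomly shading $w$ earns $1/\ln(1/\mu)$ times the value of an informed player with valuation $(1-\mu)w$. Hence the regret is at most $1/\ee$ times the largest value of a bundle (Corollary~\ref{cor-regret}). These guarantees hold in expectation, up to an arbitrarily small loss, for any number of categories. They use neither a prior nor the observed demands.

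Our main result, Theorem~\ref{th-lower}, is that learning cannot improve these guarantees in the worst case. Some auctions force a ratio of $\ln K-O(\ln\ln K)$ on every strategy, and the constants $\ln(1/\mu)$ and $1/\ee$ are exact. The proof hides the profitable categories among the lines of a finite plane, so that searching for one of them raises the cost of almost everything found before.

Then, we examine the assumptions. The theorem of~\cite{source} allows any valuation for the player. In that generality, the optimal ratio for $M$ distinct items lies between $2^M/(M(M+1))$ and $2^M$ (Theorem~\ref{th-exp}): guessing the bundle is optimal up to a polynomial factor. The ratio can also be of order at least $\sqrt K/\ln K$ if $w$ is only ordinary substitutes, or if strict concavity is dropped (Proposition~\ref{prop-weak}).

\subsection{Related work}
The closest work is~\cite{pomdp}. It solves the Bayesian problem for one category when the demand is a Markov chain, and compares the result numerically with the informed value. We know of no published worst-case guarantee for the multidimensional problem. Logarithmic ratios are classical in one-dimensional online search~\cite{elyaniv}. Minimax regret has been studied for posted prices, where the constant $1/\ee$ appears~\cite{bergemann}, and for sealed-bid auctions~(\cite{kumar,kasberger}).

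Our upper bounds build on three known ideas. The comparison of ascending prices with a market-clearing price comes from the theory of monotone t\^atonnement~(\cite{kelso,gul,strulovici}). Integrating demand against a uniform margin is the argument behind logarithmic guarantees in item pricing~(\cite{guruswami,balcan}). Our shading distribution is the one used by Syrgkanis and Tardos for first-price auctions~\cite{syrgkanis}; their smoothness method was applied to the sealed-bid Walrasian mechanism in~\cite{babaioff}. Here the strategies must also obey the eligibility rule, and must actually stop an auction in which each bidder reports a single bundle.

Lower bounds for sealed-bid formats do not apply to a player who receives feedback. Blumrosen and Nisan~\cite{blumrosen} used the irreversibility of ascending prices to limit what an auctioneer can learn, and we use it to limit what a bidder can earn. Our opponents are related to the min-buying customers of multi-product pricing, see e.g.~\cite{chalermsook}. The exponential bound uses the codes of Graham and Sloane~\cite{graham}.

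\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{r\in[n]}1/r$, $a^+=\max(a,0)$, and $\#A$ for the cardinality of $A$. The unit vectors of $\R^M$ are $e_1,\dots,e_M$, and their sum is $\one$. The \emph{size} of $x\in\Z^M$ is $|x|=\ip{x}{\one}$, and $\|x\|$ is its Euclidean norm. Vectors are compared coordinatewise.

\section{Clock auction in imperfect information}

\subsection{Auction mechanism}
There are $m_j\geq1$ items in category $j\in[M]$, and $\cM=\prod_j\{0,\dots,m_j\}$ is the set of bundles. Valuations are non-decreasing and vanish at $0$. The \emph{player} has a valuation $w$ on $\cM$. As in~\cite{source}, the other bidders are aggregated into one \emph{opponent}, whose valuation $v$ is defined on a box $\cN=\prod_j\{0,\dots,m'_j\}$. The model of~\cite{source} has $\cN=\cM$. Our lower bounds hold in that case, and our upper bounds hold for every $\cN$.

For a function $f$ with finite domain in $\Z^M$ and $p\in\R^M$, let
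\[
\cD_f(p)=\argmax_x\ \{f(x)-\ip{x}{p}\}.
\]
The \emph{cell} of $x$ is the polyhedron $\{p:x\in\cD_f(p)\}$. The \emph{indifference locus} is the set of prices at which $\cD_f$ has several elements.

The auction starts at $p^0=p_{\min}\geq0$, with increments $\epsilon\in\R^M_{>0}$. At round $n$, the player bids $k^n\in\cM$. The opponent bids straightforwardly: $\delta^n$ is the lexicographically smallest element of $\cD_v(p^n)$. If $k^n+\delta^n\leq m$, the auction ends with payoff $w(k^n)-\ip{k^n}{p^n}$. Otherwise, the price of each category $j$ with $k^n_j+\delta^n_j>m_j$ rises by $\epsilon_j$. The auction always ends, since the opponent leaves any category whose price exceeds $\max v$.

The \emph{eligibility rule} requires $K\geq|k^0|\geq|k^1|\geq\cdots$, where $1\leq K\leq|m|$ is given. We set $\cM_K=\{k\in\cM:|k|\leq K\}$ and $\bar w=\max_{\cM_K}w$.

\begin{definition}
A \emph{strategy} $\sigma$ selects each bid, possibly at random, from the prices and the past bids of both sides. It is \emph{blind} if, after an initial random draw, the bid depends only on the current price. Its expected payoff is $U_\epsilon(\sigma,v)$. The best payoff of a player who knows $v$ is $W_\epsilon(w,v)$. We set
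\begin{align*}
U(\sigma,v)&=\liminf_{\epsilon\to0}U_\epsilon(\sigma,v),\\
W(w,v)&=\limsup_{\epsilon\to0}W_\epsilon(w,v).
\end{align*}
\end{definition}

\subsection{Strong substitutes}
Functions take the value $-\infty$ outside their domain, which is nonempty. For $x\in\Z^M$, put $x_0=-|x|$, and let $e_0=0$.

\begin{definition}
A function $f$ is \emph{M$^\natural$-concave} if, for all $x,y$ in its domain and $i\in\{0,\dots,M\}$ with $x_i>y_i$, there is $j\in\{0,\dots,M\}$ such that $x_j<y_j$ and
\begin{equation}\label{exc}
f(x)+f(y)\leq f(x-e_i+e_j)+f(y+e_i-e_j).
\end{equation}
An M$^\natural$-concave valuation is called \emph{strong substitutes}. A function with finite domain is \emph{strictly concave} if the cell of every point of its domain has nonempty interior.
\end{definition}

The \emph{ordinary substitutes} condition asks that, off the indifference locus, raising some prices never lowers the demand in the other categories. Strong substitutes is the same condition when every item has its own price~(\cite{strulovici,murota16}). For concave valuations, it means that demand changes along the directions $\pm e_i$ and $e_i-e_j$~\cite{baldwin}, which is the structure used in~\cite[\S IV]{source}. Strict concavity of $v$ is a standing assumption of~\cite{source}.

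\begin{assumption}\label{as-v}
The valuation $v$ of the opponent is strong substitutes and strictly concave.
\end{assumption}
\begin{assumption}\label{as-w}
The valuation $w$ of the player is strong substitutes.
\end{assumption}

We use the following facts on M$^\natural$-concave functions $f,g$, see~\cite[Ch.~6 and Th.~8.17]{murota}.
\begin{itemize}
\item[(F1)] The class is closed under positive scaling, addition of a separable concave function, substitution $x\mapsto a-x$, and restriction to a box or to an interval of sizes. It is closed under sup-convolution when the latter is nowhere $+\infty$.
\item[(F2)] If the domain is $\Z^M_{\geq0}$, then $f(y+k)-f(y)\leq f(x+k)-f(x)$ for $0\leq x\leq y$ and $k\geq0$.
\item[(F3)] If $x$ maximizes $f+g$ and lies in both domains, there is $q\in\R^M$ such that $x$ maximizes both $f-\ip{\cdot}{q}$ and $g+\ip{\cdot}{q}$.
\item[(F4)] If the domain is finite and $\rho>0$, then $f-\rho\|\cdot\|^2$ is strictly concave.
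\end{itemize}
To check (F4), apply (F3) to a function $g$ with domain $\{x\}$. This gives $q$ with $x\in\cD_f(q)$, and $x$ is then the only demand of $f-\rho\|\cdot\|^2$ at $q-2\rho x$.

\begin{lemma}\label{lem-structure}
Let $f$ be M$^\natural$-concave with finite domain, and let $p\leq q$. Put $\phi(r)=\max_{|x|=r}f(x)$ and call the maximizers \emph{$r$-optimal}.
\begin{itemize}
\item[(a)] If $x\in\cD_f(p)$, $\cD_f(q)=\{y\}$ and $p_i=q_i$, then $x_i\leq y_i$.
\item[(b)] The smallest size in $\cD_f(q)$ is at most the smallest size in $\cD_f(p)$.
\item[(c)] The sizes in the domain form an interval, on which $\phi$ is concave. For $r\leq r'$ in this interval, every $r$-optimal point is below an $r'$-optimal point, and every $r'$-optimal point is above an $r$-optimal point.
\item[(d)] If $y\in\cD_f(p)$ and $t>0$, some $x\in\cD_f(p+t\one)$ satisfies $x\leq y$.
\end{itemize}
\end{lemma}
\begin{proof}
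(a) Suppose $x_i>y_i$, take $j$ as in~\eqref{exc}, and put $p_0=q_0=0$. We have $f(x-e_i+e_j)\leq f(x)-p_i+p_j$ and $f(y+e_i-e_j)<f(y)+q_i-q_j$. Their sum contradicts~\eqref{exc}.

If $|x|<|y|$, the case $i=0$ of~\eqref{exc} gives $j\in[M]$ with
\begin{equation}\label{aug}
f(x)+f(y)\leq f(x+e_j)+f(y-e_j).
\end{equation}

(b) Let $x\in\cD_f(p)$, and let $y$ have the smallest size in $\cD_f(q)$. Then $f(x+e_j)\leq f(x)+p_j$ and $f(y-e_j)<f(y)-q_j$ for all $j\in[M]$. So~\eqref{aug} excludes $|x|<|y|$.

(c) By~\eqref{aug}, the sizes form an interval. Applying~\eqref{aug} to optimal points of sizes $r-1$ and $r+1$ gives concavity. If $x$ and $y$ are optimal of sizes $r$ and $r+1$, it shows that $x+e_j$ and $y-e_j$ are optimal too. The last claim follows by iteration.

(d) Let $x'\in\cD_f(p+t\one)$. Adding the optimality inequalities of $x'$ and $y$ gives $|x'|\leq|y|$. Apply (c) to $f-\ip{\cdot}{p}$ and take an $|x'|$-optimal point $x\leq y$.
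\end{proof}

\subsection{Value in perfect information}
Assumption~\ref{as-v} is in force until the end of Section~\ref{sec-upper}. We say that $k\in\cM$ is \emph{available} at $p$ if $p\geq p_{\min}$ and $k+\delta\leq m$ for some $\delta\in\cD_v(p)$. The next lemma bounds the prices without describing their trajectory.

\begin{lemma}\label{lem-barrier}
Let $b$ be M$^\natural$-concave with domain in $\cM$. Suppose that $k$ is available at $q$ and that every element of $\cD_b(q)$ is below $k$. Let $\zeta>0$. For all small enough $\epsilon$, if the player has bid in $\cD_b$ at every round before round $n$, then $p^n\leq q+\zeta\one$.
\end{lemma}
\begin{proof}
Decrease $\zeta$ so that $\cD_b(q')\subseteq\cD_b(q)$ whenever $\|q'-q\|_\infty\leq\zeta$. Take $\delta\in\cD_v(q)$ with $k+\delta\leq m$. Its cell $Q$ is full-dimensional and contains $q$. Hence
\[
\{q'+\tfrac{\zeta}{2}\one:\ q'\in\interior Q,\ \|q'-q\|_\infty<\tfrac{\zeta}{2}\}
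\]
is a nonempty open set lying between $q$ and $q+\zeta\one$. It remains so after removing the indifference loci of $b$ and $v$. For small $\epsilon$, it therefore contains a point $\bar q$ of the grid $\prod_j(p_{\min,j}+\epsilon_j\Z_{\geq0})$. At $\bar q$, the demands of $b$ and $v$ are single bundles $\bar k\leq k$ and $\bar\delta\leq\delta$, the latter by Lemma~\ref{lem-structure}(d).

We have $p^0\leq\bar q$. Suppose $p^n\leq\bar q$ and $k^n\in\cD_b(p^n)$. If $p^n_j<\bar q_j$, then $p^{n+1}_j\leq\bar q_j$, as both prices are on the grid. If $p^n_j=\bar q_j$, Lemma~\ref{lem-structure}(a) gives $k^n_j+\delta^n_j\leq\bar k_j+\bar\delta_j\leq m_j$, and this price does not move.
\end{proof}

For $x\in\Z^M_{\geq0}$, define
\[
u(x)=\max\{v(\delta)+\ip{x-\delta}{p_{\min}}:\delta\in\cN,\ \delta\leq x\}.
\]
This function is non-decreasing, and M$^\natural$-concave by (F1). For $p\geq p_{\min}$, the definition gives
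\begin{equation}\label{same}
\max_x\{u(x)-\ip{x}{p}\}=\max_\delta\{v(\delta)-\ip{\delta}{p}\},
\end{equation}
and every element of $\cD_v(p)$ attains the maximum on the left. The \emph{Vickrey payment} for $k$ is $c(k)=u(m)-u(m-k)\geq0$. The \emph{Vickrey payoff} of a function $b$ is
\[
\Pi(b)=\max_{k\in\cM_K}\{b(k)-c(k)\}.
\]

\begin{proposition}\label{prop-value}
For every valuation $w$, the value $W_\epsilon(w,v)$ converges as $\epsilon\to0$ to the maximum of $w(k)-\ip{k}{p}$ over the pairs such that $k\in\cM_K$ is available at $p$. Moreover, $W(w,v)\leq\Pi(w)$.
\end{proposition}
\begin{proof}
The maximum exists, as it is given by finitely many bounded linear programs. Every auction ends at such a pair. Conversely, let $k$ be available at $p$. By Lemma~\ref{lem-barrier}, applied to a function with domain $\{k\}$, the constant bid $k$ ends the auction at a price at most $p+o(1)$. This proves the first claim.

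Take $\delta\in\cD_v(p)$ with $\delta\leq m-k$. By (F2) and~\eqref{same}, we have $c(k)\leq u(\delta+k)-u(\delta)\leq\ip{k}{p}$. This proves the second claim.
\end{proof}

\section{Guarantees of blind strategies}\label{sec-upper}

In this section, Assumption~\ref{as-w} also holds.

\subsection{Two strategies}
Two bidders who switch categories at the same prices may follow each other, and keep the clocks running although both could be served. A random perturbation prevents this. Fix $\eta>0$, put $\rho=\eta/(2K^2)$, draw $\xi$ uniformly in $[0,\rho]^M$, and let
\[
\tilde w(k)=w(k)-\rho\|k\|^2-\ip{k}{\xi},\qquad k\in\cM_K.
\]
This function is M$^\natural$-concave, $\tilde w(0)=0$, and $w-\eta\leq\tilde w\leq w$.

\begin{definition}
The \emph{harmonic strategy} $\sigma^H$ draws $r\in[K]$ with probability $1/(rH_K)$. At price $p$, it bids a maximizer of $\tilde w(k)-\ip{k}{p}$ among the bundles of size $r$ if the maximum is nonnegative, and bids $0$ otherwise.

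For $\mu\in(0,1)$, the \emph{shading strategy} $\sigma^\mu$ draws $\theta\in(0,1-\mu)$ with density $1/((1-\theta)\ln(1/\mu))$. At price $p$, it bids an element of smallest size in $\cD_{\theta\tilde w}(p)$.

The draws are independent of $\xi$, and remaining ties are broken lexicographically.
\end{definition}

Both strategies are blind and never have a negative payoff. Both obey the eligibility rule: the first because prices rise, the second by Lemma~\ref{lem-structure}(b).

For $k\in\cM$, let $P_k$ be the convex set of prices $q\in\R^M$ at which $m-k$ maximizes $u-\ip{\cdot}{q}$ over $\Z^M_{\geq0}$. Such a price satisfies $q\geq p_{\min}$, since $u\geq\ip{\cdot}{p_{\min}}$. By~\eqref{same}, any $\delta$ attaining $u(m-k)$ then belongs to $\cD_v(q)$. Thus $k$ is available at every $q\in P_k$.

\begin{definition}
A function $b$ on $\cM_K$ is \emph{regular} if there is a pair $(k,q)$ with $q\in P_k$ and $\cD_b(q)=\{k\}$.
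\end{definition}

In that case, $k$ is the unique maximizer of $b-c$. Regularity is an open condition on $b$.

\begin{lemma}\label{lem-regular}
Let $\theta>0$ and $\lambda\geq0$. For almost every $\xi$, the function $b=\theta\tilde w-\lambda|\cdot|$ is regular.
\end{lemma}
\begin{proof}
Write $b=b_0-\ip{\cdot}{\theta\xi}$, where $b_0$ does not depend on $\xi$. By (F4), the cell $Q_k$ of each $k\in\cM_K$ for $b_0$ is full-dimensional. Apply (F3) to $b$ and $x\mapsto u(m-x)$. For every $\xi$, we obtain $k\in\cM_K$ and $q\in P_k$ with $q+\theta\xi\in Q_k$. In other words, $\theta\xi\in Q_k-P_k$.

The boundaries of these finitely many convex sets have measure zero. Furthermore, $\interior(Q_k-P_k)\subseteq(\interior Q_k)-P_k$, because the relative interior of a sum of convex sets is the sum of their relative interiors~\cite[Cor.~6.6.2]{rockafellar}. So, almost surely, $q\in P_k$ can be chosen with $q+\theta\xi\in\interior Q_k$. Then $\cD_b(q)=\{k\}$.
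\end{proof}

\subsection{Payoff guarantees}

\begin{theorem}\label{th-upper}
Under Assumptions~\ref{as-v} and~\ref{as-w}, for all $\mu\in(0,1)$,
\begin{align}
U(\sigma^H,v)&\geq\frac{W(w,v)}{H_K}-\eta,\label{up1}\\
U(\sigma^\mu,v)&\geq\frac{W((1-\mu)w,v)}{\ln(1/\mu)}-\eta.\label{up2}
\end{align}
Both inequalities remain true with the Vickrey payoff $\Pi$ in place of $W$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop-value}, it suffices to prove the last claim. Fix a sequence of increments tending to zero. Payoffs are nonnegative, so by Fatou's lemma it suffices to bound the expectation of their lower limit.

\emph{Harmonic strategy.} By Lemma~\ref{lem-regular} and Fubini's theorem, almost every $\xi$ makes $\tilde w-\lambda|\cdot|$ regular for almost every $\lambda>0$. Fix such a $\xi$, and let $\pi_r\geq0$ be the lower limit of the payoff when $r$ is drawn.

Take a regular $\lambda>0$, with pair $(k_\lambda,q)$, and let $1\leq r\leq|k_\lambda|$. We claim that
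\begin{equation}\label{key}
\pi_r\geq r\lambda.
\end{equation}
Apply Lemma~\ref{lem-structure}(c) to $f=\tilde w-\lambda|\cdot|-\ip{\cdot}{q}$. The only $|k_\lambda|$-optimal bundle is $k_\lambda$, so every $r$-optimal bundle is below $k_\lambda$. Hence Lemma~\ref{lem-barrier} applies to the restriction of $\tilde w$ to size $r$.

Moreover, $\phi(0)=0\leq\phi(|k_\lambda|)$, so $\phi(r)\geq0$ by concavity. Let $0<\zeta<\lambda$. At every price $p\leq q+\zeta\one$, we get
\[
\max_{|k|=r}\{\tilde w(k)-\ip{k}{p}\}\geq r(\lambda-\zeta)>0.
\]
For small $\epsilon$, induction on the rounds now shows that the prices stay below $q+\zeta\one$ and that the player never bids $0$. The payoff is thus at least $r(\lambda-\zeta)$, which proves~\eqref{key}.

The function $\lambda\mapsto\Pi(\tilde w-\lambda|\cdot|)$ is continuous and piecewise affine. It vanishes for large $\lambda$, and its derivative is $-|k_\lambda|$ almost everywhere. By~\eqref{key}, the set of regular $\lambda>0$ with $|k_\lambda|\geq r$ has measure at most $\pi_r/r$. Therefore
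\[
\Pi(w)-\eta\leq\Pi(\tilde w)=\int_0^\infty|k_\lambda|\,d\lambda\leq\sum_{r=1}^K\frac{\pi_r}{r}.
\]
Dividing by $H_K$ gives~\eqref{up1}.

\emph{Shading strategy.} Almost surely, $b=\theta\tilde w$ is regular, with a pair $(k_\theta,q)$. We claim that the player wins exactly $k_\theta$ for small increments. Otherwise, along a subsequence, the final bids are constant, say $k'\neq k_\theta$ and $\delta'$. By Lemma~\ref{lem-barrier}, we may also assume that the final prices converge to some $p$ with $p_{\min}\leq p\leq q$. Then $k'\in\cD_b(p)$, $\delta'\in\cD_v(p)$ and $k'+\delta'\leq m$.

Since $\cD_b(q)=\{k_\theta\}$, adding the optimality inequalities of $k'$ and $k_\theta$ gives
\[
\ip{k'-k_\theta}{q-p}>0.
\]
Likewise, $\delta'$ maximizes $u-\ip{\cdot}{p}$ and $m-k_\theta$ maximizes $u-\ip{\cdot}{q}$, so
\[
\ip{\delta'-m+k_\theta}{q-p}\geq0.
\]
The sum reads $\ip{k'+\delta'-m}{q-p}>0$, which is impossible. This proves the claim.

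The final bid is at least as good as $0$ for $b$, so the payment is at most $\theta\tilde w(k_\theta)$. The payoff is thus at least $(1-\theta)\tilde w(k_\theta)$. The function $\theta\mapsto\Pi(\theta\tilde w)$ is continuous and piecewise affine, vanishes at $0$, and has derivative $\tilde w(k_\theta)$ almost everywhere. For almost every $\xi$, the expectation over $\theta$ is therefore at least
\[
\frac{1}{\ln(1/\mu)}\int_0^{1-\mu}\tilde w(k_\theta)\,d\theta=\frac{\Pi((1-\mu)\tilde w)}{\ln(1/\mu)}.
\]
We conclude using $\tilde w\geq w-\eta$ and $1-\mu\leq\ln(1/\mu)$.
\end{proof}

\begin{corollary}\label{cor-regret}
Under Assumptions~\ref{as-v} and~\ref{as-w},
\[
W(w,v)-U(\sigma^{1/\ee},v)\leq\bar w/\ee+\eta.
\]
\end{corollary}
\begin{proof}
Use~\eqref{up2} and $W((1-\mu)w,v)\geq W(w,v)-\mu\bar w$.
\end{proof}

\begin{example}
The model of the 2017 Australian auction in~\cite[\S V]{source} has two categories of two lots. With $K=4$, the harmonic strategy bids on $1,2,3$ or $4$ lots with probabilities $12/25$, $6/25$, $4/25$ and $3/25$. Under our assumptions, it secures $48\%$ of the perfect-information value, up to $\eta$, without any estimate of the competitor's valuation.
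\end{example}

\section{Optimality of the guarantees}\label{sec-lower}

A \emph{Bayesian instance} is an auction in which $v$ is drawn uniformly from a finite set $\cV$ known to the player. We put
\[
U^*=\sup_{\epsilon,\sigma}\E_v\,U_\epsilon(\sigma,v),\qquad W_*(w)=\min_{v\in\cV}W(w,v).
\]
Every strategy satisfies $U(\sigma,v)\leq U^*$ for some $v\in\cV$. So a gap between $U^*$ and $W_*$ limits both Bayesian and prior-free strategies. All our instances have $p_{\min}=0$ and $\cN=\cM$. None of our bounds on $U^*$ uses the eligibility rule.

\subsection{A family of opponents}
It is convenient to describe the opponent by the bundle $s=m-\delta$ that it releases. Let $m_j=K$ for all $j$, and let $0\leq\tau<1$. Consider at most $K$ \emph{agents}. Each agent $h$ has a set of categories, called its \emph{options}, with costs $a_{hj}\in[0,1]$.

A \emph{plan} consists of a bundle $s\in\cM$ and an assignment of some agents to one option each, such that the number $d_j$ of agents assigned to $j$ is at most $s_j$. Its cost is the sum of the costs of the options used, plus
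\[
2\sum_j(s_j-d_j)+\tau\,\frac{\|s\|^2}{\|m\|^2}.
\]
Thus each agent can release one item cheaply. Let $C(s)$ be the least cost of a plan with bundle $s$, and set
\begin{equation}\label{vC}
v(\delta)=C(m)-C(m-\delta).
\end{equation}

The function $C$ is non-decreasing, so $v$ is a valuation. Up to a separable concave term, $-C(s)$ is the maximum weight of an assignment of agents to the items of $s$, with weights $2-a_{hj}$. This is a sup-convolution of unit-demand valuations, hence M$^\natural$-concave. By (F1) and (F4), $v$ is strong substitutes, and it satisfies Assumption~\ref{as-v} if $\tau>0$.

A plan is \emph{optimal} at $p$ if it maximizes $\ip{s}{p}$ minus its cost. The elements of $\cD_v(p)$ are the vectors $m-s$ given by optimal plans. The \emph{surplus} of agent $h$ is $\min(p_j,2)-a_{hj}$ if it is assigned to $j$, and $0$ if it is unassigned.

\begin{lemma}\label{lem-plan}
In every optimal plan at $p$:
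\begin{itemize}
\item[(a)] each agent is within $\tau$ of its best possible surplus;
\item[(b)] $s_j=d_j$ whenever $p_j\leq1$.
\end{itemize}
Deleting options with $p_j<a_{hj}-\tau$ does not change $\cD_v(p)$.
\end{lemma}
\begin{proof}
Without the quadratic term, the objective is the sum of the surpluses plus
\[
\sum_{p_j\leq2}(p_j-2)(s_j-d_j)+\sum_{p_j>2}(p_j-2)s_j.
\]
As there are at most $K$ agents, all these terms can be maximized simultaneously. The quadratic term lies in $[0,\tau]$, so in an optimal plan each term is within $\tau$ of its maximum. This gives (a), and also (b) since $\tau<1$. By (a), no optimal plan uses an option with $p_j<a_{hj}-\tau$. Deleting such options therefore preserves the set of optimal plans.
\end{proof}

\subsection{Searching for a hidden line}
Let $z$ be prime. A \emph{point} is an element of $\mathbb{F}_z^2$. A \emph{line} is one of the $z^2$ graphs of affine maps $\mathbb{F}_z\to\mathbb{F}_z$.

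Fix an opponent $v^\circ$ of the above form, a family of categories indexed by the lines, and $a\in[0,1]$. For each line $A$, let $v_A$ be obtained from $v^\circ$ by adding options of cost $a$ in category $A$. A line is \emph{probed} when the price of its category is at least $a-\tau$.

Consider an auction against $v_A$. If $A$ is probed at the final price, let $X$ be the set of points lying on no line probed at that price. Otherwise, let $X=\emptyset$. The next lemma says that a player who finds $A$ has typically covered almost the whole plane.

\begin{lemma}\label{lem-search}
If $A$ is uniform, then $\E\,\#X\leq z(1+\ln z)$ for every strategy and every $\epsilon$.
\end{lemma}
\begin{proof}
By conditioning, we may assume that the strategy is deterministic. Run it against $v^\circ$, and let $X^n$ be the set of points on no line probed at round $n$ of this reference auction. These sets decrease and do not depend on $A$. By Lemma~\ref{lem-plan}, $v_A$ and $v^\circ$ bid identically while $A$ is not probed. So the two auctions have the same prices up to and including the first round at which $A$ is probed.

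Fix $i\geq1$, and suppose $\#X\geq i$. Then this first round $n$ exists, $X\subseteq X^n$, and $A\cap X^n=\emptyset$. Hence $A$ misses $Y$, the last set of the reference sequence having at least $i$ points.

A uniform line contains a given point with probability $1/z$, and two given points with probability at most $1/z^2$. Thus $\#(A\cap Y)$ has mean $\#Y/z$ and variance at most $\#Y/z$. By Chebyshev's inequality, it vanishes with probability at most $z/i$. Consequently,
\[
\E\,\#X\leq\sum_{i=1}^{z^2}\min(1,z/i)\leq z(1+\ln z).\qedhere
\]
\end{proof}

\subsection{Main result on optimality}
Consider integers $0=N_0<N_1<\dots<N_L$ and margins $1\geq y_1\geq\dots\geq y_L>0$. Put $\nu_\ell=N_\ell-N_{\ell-1}$ and
\[
\Sigma=\sum_{\ell}\nu_\ell y_\ell,\qquad R=\max_\ell N_\ell y_\ell.
\]
Think of a market in which $\nu_\ell$ items can be bought with margin $y_\ell$. A buyer earns $\Sigma$ by paying a different price at each level, and $R$ by paying a single price. We build an auction in which only an informed player can do the former.

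\begin{proposition}\label{prop-embed}
Let $z>L$ be prime and $K\geq z^2N_L$. There is a Bayesian instance satisfying Assumption~\ref{as-v}, with $Lz^2$ categories of $K$ items and $w(k)=|k|$, such that for all $\mu\in[0,1)$,
\begin{align}
W_*((1-\mu)w)&\geq(z^2-Lz)(\Sigma-\mu N_L)-1,\label{emb1}\\
U^*&\leq z^2R+L\Sigma z(1+\ln z)+1.\label{emb2}
\end{align}
\end{proposition}
\begin{proof}
Let $\tau=1/(2K)$ and $a_\ell=1-y_\ell$. The categories are the pairs $(\ell,A)$, where $\ell\in[L]$ and $A$ is a line. Draw independent uniform lines $A_1,\dots,A_L$. At each point $x$, place $\nu_\ell$ agents of level $\ell$, for every $\ell$. All the options of such an agent have cost $a_\ell$. They are:
\begin{itemize}
\item its \emph{hidden} option $(\ell,A_\ell)$;
\item its \emph{public} options $(\ell',A)$, for $\ell'>\ell$ and $A\ni x$.
\end{itemize}

\emph{Informed player.} Give the price $a_\ell+2\tau$ to each category $(\ell,A_\ell)$, and the price $0$ to the others. At least $z^2-Lz$ points lie on none of $A_1,\dots,A_L$. An agent at such a point has surplus $2\tau$ at its hidden option, and at most $0$ elsewhere. By Lemma~\ref{lem-plan}(a), it uses its hidden option. So the bundle with $(z^2-Lz)\nu_\ell$ items in each category $(\ell,A_\ell)$ is available. Its size is at most $K$, and Proposition~\ref{prop-value} gives~\eqref{emb1}.

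\emph{Uninformed player.} Condition on all the hidden lines except $A_\ell$. Lemma~\ref{lem-search} applies to the categories of level $\ell$, with $a=a_\ell$. It provides a set of points $X_\ell$ with $\E\,\#X_\ell\leq z(1+\ln z)$.

Let $p$ be the final price, and take an optimal plan giving the final bid of the opponent. Say that an agent assigned to $j$ \emph{contributes} $(1-p_j)^+$. By Lemma~\ref{lem-plan}(b), the payoff is at most the sum of the contributions. By Lemma~\ref{lem-plan}(a), an agent of level $\ell$ contributes at most $y_\ell+\tau$. The agents at any one point therefore contribute at most $\Sigma+\tau N_L$.

Now take a point $x\notin X_1\cup\dots\cup X_L$ at which some agent is assigned. Choose such an agent of highest level $\ell$. We claim that some category $(\ell',A)$ with $\ell'\geq\ell$ and $x\in A$ has price at least $a_\ell-\tau$. If the agent uses a public option, that option is such a category. If it uses its hidden option, then $A_\ell$ is probed at level $\ell$. Since $x\notin X_\ell$, some line through $x$ is also probed at level $\ell$. This proves the claim.

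This category is an option of every agent at $x$ of level less than $\ell$. All the options of an agent have the same cost. So, by Lemma~\ref{lem-plan}(a), such an agent can only be assigned to a category of price at least $a_\ell-2\tau$. Thus each assigned agent at $x$ contributes at most $y_\ell+2\tau$. There are at most $N_\ell$ of them, so together they contribute at most $R+2\tau N_L$.

Summing over the points bounds the payoff by $z^2R+\Sigma\sum_\ell\#X_\ell+2\tau K$. Taking expectations gives~\eqref{emb2}.
\end{proof}

\begin{theorem}\label{th-lower}
Each of the following holds in some Bayesian instance satisfying Assumptions~\ref{as-v} and~\ref{as-w}, with $w(k)=|k|$.
\begin{itemize}
\item[(i)] For every large $K$, with $O(\ln^{12}K)$ categories of $K$ items,
\[
W_*(w)>\big(\ln K-O(\ln\ln K)\big)\,U^*.
\]
\item[(ii)] For every $\mu\in(0,1)$ and $\gamma>0$,
\[
W_*((1-\mu)w)>(\ln(1/\mu)-\gamma)\,U^*.
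\]
\item[(iii)] For every $\gamma>0$, $\ W_*(w)-U^*>(1/\ee-\gamma)\,\bar w$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $t$ be the largest integer with $4t^{11}2^t\leq K$, so that $t\ln2=\ln K-O(\ln\ln K)$. Let $N_1<\dots<N_L$ be the numbers $i2^n$ with $t<i\leq2t$ and $0\leq n<t$, and put $y_\ell=1/N_\ell$. Then $L=t^2$, $N_L=t2^t$ and $R=1$. For $\ell\geq2$ and $N_\ell=i2^n$, we have $\nu_\ell y_\ell=1/i$. Hence
\[
\Sigma=t(H_{2t}-H_t)+O(1)=t\ln2+O(1).
\]
Take a prime $z\in[t^5,2t^5]$. Then $z^2N_L\leq K$ and $Lz^2=O(t^{12})$. Proposition~\ref{prop-embed} gives $W_*(w)\geq z^2(t\ln2-O(1))$ and $U^*\leq z^2(1+O(1/t))$, which proves (i).

(ii) Let $N_1,\dots,N_L$ be the integers from $t$ to $\lfloor t/\mu\rfloor$. Put $y_\ell=t/N_\ell$ and $K=z^2N_L$. Then $R=t$, and as $t\to\infty$,
\[
\Sigma=t+t(H_{N_L}-H_t)=t+t\ln(1/\mu)+O(1).
\]
As $z\to\infty$, the ratio of the bounds~\eqref{emb1} and~\eqref{emb2} tends to $(\Sigma-\mu N_L)/R$. This tends to $\ln(1/\mu)$ as $t\to\infty$.

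(iii) Take the instances of (ii) for the parameter $1/\ee$, in which $\bar w=K$. Apply~\eqref{emb1} with $\mu=0$. As $z\to\infty$, the resulting lower bound on $(W_*(w)-U^*)/\bar w$ tends to $(\Sigma-R)/N_L$. This tends to $1/\ee$ as $t\to\infty$.
\end{proof}

The instances of (i) have $|m|=O(K\ln^{12}K)$ items in total. So the optimal worst-case ratio is also $(1+o(1))\ln|m|$ as a function of the total supply.

\section{Beyond strong substitutes}

\subsection{Arbitrary valuation of the player}
In perfect information, complementarities in $w$ do not affect the optimality of constant bids. In imperfect information, they make the ratio exponential.

\begin{theorem}\label{th-exp}
Let $M\geq2$, $m=\one$ and $K=M$.
\begin{itemize}
\item[(i)] For every valuation $w$, some blind strategy satisfies $U(\sigma,v)\geq2^{-M}W(w,v)$ for all $v$ satisfying Assumption~\ref{as-v}.
\item[(ii)] There is a Bayesian instance satisfying Assumption~\ref{as-v} in which $W_*(w)>0$ and $U^*\leq M(M+1)2^{-M}W_*(w)$.
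\end{itemize}
\end{theorem}
\begin{proof}
(i) Draw a uniform bundle, bid it while its payoff is nonnegative, and bid $0$ afterwards. The payoff is never negative, so we may assume $W(w,v)>0$. With probability at least $2^{-M}$, the bundle attains the maximum in Proposition~\ref{prop-value}. By Lemma~\ref{lem-barrier}, the payoff then tends to $W(w,v)$.

(ii) We identify bundles with subsets of $[M]$. Let $r=\lfloor M/2\rfloor$. Following~\cite{graham}, partition the $r$-subsets according to the sum of their elements modulo $M$, and let $\cF$ be a largest class. Then
\[
\#\cF\geq\frac1M\binom Mr\geq\frac{2^M}{M(M+1)},
\]
and no two members of $\cF$ differ by a single swap. Let $w(k)=2r$ if $k$ contains a member of $\cF$, and $w(k)=0$ otherwise.

Draw $A$ uniformly in $\cF$. Define $v$ by~\eqref{vC}, with
\[
C(s)=2(|s|-r)^++\kappa(s),
\]
where $\kappa(A)=1$, $\kappa=2$ on $\cF\setminus\{A\}$, and $\kappa=0$ elsewhere. The function $C$ is non-decreasing, and every function on $\{0,1\}^M$ is strictly concave.

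We check that $-C$ is M$^\natural$-concave. A set function $f$ is M$^\natural$-concave if and only if it is submodular and, for all $S$ and distinct $i,j,l\notin S$, the maximum of the three sums of the form $f(S+i+j)+f(S+l)$ is attained at least twice~(\cite{reijnierse,murota16}). At most one of the six sets in these sums belongs to $\cF$, so $-C$ meets the second condition. In the expression
\[
C(S+i+j)+C(S)-C(S+i)-C(S+j),
\]
$\kappa$ can contribute negatively only if $|S|=r-1$. It then contributes at least $-2$, while the other term contributes $2$. So $-C$ is submodular, and Assumption~\ref{as-v} holds.

At the price equal to $1$ on $A$ and $0$ elsewhere, $A$ maximizes $\ip{s}{p}-C(s)$. Hence $W_*(w)\geq r$ by Proposition~\ref{prop-value}.

Now fix a deterministic strategy. Suppose that the set $s$ released at the final price $p$ contains some $S\in\cF$. For $i\in S$, optimality gives $p_i\geq C(s)-C(s-i)$. This difference is $1$ if $s=A$, and $2$ otherwise. So the payoff is at most $r$, and it is positive only if $s=A$.

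Say that $S\in\cF$ is \emph{probed} at $p$ if $p_i\geq p_j+1$ for all $i\in S$ and $j\notin S$. At most one member of $\cF$ is probed at a given price. If releasing $S$ is optimal, then $S$ is probed, since $C(S-i+j)=0$. This also holds for the reference opponent with $\kappa=2$ on all of $\cF$. Hence the real and reference auctions have the same prices up to and including the first round at which $A$ is probed.

If some $S\neq A$ is probed earlier, an item of $S\setminus A$ has price at least $1$ from then on. Releasing $A$ then requires a price of at least $2$ on each of its items, and the payoff is not positive. A positive payoff thus requires $A$ to be the first set probed in the reference auction. This has probability at most $1/\#\cF$. Averaging over deterministic strategies gives $U^*\leq r/\#\cF$.
\end{proof}

\subsection{Ordinary substitutes and strict concavity}

\begin{proposition}\label{prop-weak}
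Let $K=z^2$ with $z$ prime. In each of the following settings, some Bayesian instance has $W_*(w)>0$ and $U^*=O(\ln K/\sqrt K)\,W_*(w)$.
\begin{itemize}
\item[(i)] Assumption~\ref{as-v} holds and $w$ is ordinary substitutes.
\item[(ii)] Both $v$ and $w$ are strong substitutes, but $v$ is not required to be strictly concave.
\end{itemize}
\end{proposition}
\begin{proof}
We use the opponents of Section~\ref{sec-lower}.

(i) Let $\tau=1/(2K)$. The categories are the lines and the agents are the points. Agent $x$ has an option of cost $0$ at each line through $x$. A uniform line $A$ is added as an option of cost $1/2$ for all agents outside $A$. Let $w(k)=\max_jk_j$. Off the indifference locus, $w$ demands all the items of the cheapest category if their price is below $1$, and nothing otherwise. So $w$ is ordinary substitutes.

At the price $1/2+2\tau$ on $A$ and $0$ elsewhere, all agents are assigned to $A$. Hence $W_*(w)\geq K/2-1$.

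The payoff of any strategy is at most $\max_j d_j(1-p_j)^+$, by Lemma~\ref{lem-plan}(b). We have $d_j\leq z$ unless $j=A$ and $A$ is probed. Consider that case. If $p_A\geq1-2\tau$, the term of $A$ is at most $1$. Otherwise, an agent outside $A$ has surplus less than $1/2-2\tau$ at $A$, and at least $1/2-\tau$ at any probed line through it. By Lemma~\ref{lem-plan}(a), we get $d_A\leq z+\#X$. Lemma~\ref{lem-search} yields $U^*\leq z(2+\ln z)$.

(ii) Let $\tau=0$. Categories and agents are both indexed by pairs $(g,i)\in[z]^2$, where $g$ is called the group. Each agent has an option of cost $0$ in every category outside its group. For a uniform group $g^*$, each agent $(g^*,i)$ also has a hidden option of cost $1/2$ in category $(g^*,i)$. Let $w(k)=\sum_j\min(k_j,1)$.

An informed player bids on one item in each category of group $g^*$. All other prices stay at $0$. So, by Lemma~\ref{lem-plan}(a), a category $(g^*,i)$ is not in excess demand once its price exceeds $1/2$. Hence $W_*(w)\geq z/2$.

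Consider any strategy, with final price $p$. Only categories with $p_j<1$ can bring a positive payoff. The last bid of the opponent is a lexicographic minimum, hence a vertex of the convex hull of $\cD_v(p)$. It is therefore the unique demand at some price $p'$ arbitrarily close to $p$, with distinct coordinates. Take a plan optimal at $p'$; it is also optimal at $p$.

In this plan, an agent using an option of cost $0$ and price below $1$ uses the most expensive category, for $p'$, outside its group. At most two categories arise in this way, and they bring at most $2$. Hidden options bring at most $z/2$. A hidden option with $p_j<1$ can be used only if $p_j\geq1/2$ and all prices outside $g^*$ are below $1/2$. Then $g^*$ is the only group in which a price has reached $1/2$.

Until a price of $g^*$ reaches $1/2$, the auction coincides with the reference auction without hidden options, by Lemma~\ref{lem-plan}. So $g^*$ must reach $1/2$ strictly before all other groups in the reference auction. This has probability at most $1/z$. Therefore $U^*\leq5/2$.
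\end{proof}

\section{Conclusion}

We compared informed and uninformed bidding against straightforward opponents in a multidimensional SCA with small increments. For strong substitutes valuations and a strictly concave opponent, the optimal worst-case ratio is $(1+o(1))\ln K$, and the optimal worst-case regret is $\bar w/\ee$. Both are achieved, up to an arbitrarily small loss, by strategies that read only the current price. For the ratio, the constant bundle of~\cite{source} is replaced by a constant number of items. When the player has arbitrary complementarities, the ratio can be exponential.

Two questions remain open. We give no rate in $\epsilon$, and the increments needed in Theorem~\ref{th-upper} depend on the opponent. We also do not know the optimal ratio for a strong substitutes player facing a strictly concave opponent who is only ordinary substitutes.

\end{document}
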